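\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Lip}{\operatorname{Lip}_1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\mathfrak d}

\title{A Closed-Form Formula for Exactly Minimax Lipschitz Regression\\ on Metric Spaces, with Sphere-Packing Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

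\begin{abstract}
Hong, Ghoukasian and Kratsios showed that local averaging, followed by the McShane--Whitney midpoint, recovers a Lipschitz function on a metric space uniformly at the rate $N^{-1/(s+2)}\sqrt{\log N}$, provided that balls of radius $r$ have mass at least $ar^s$. We change the averaging stage. The estimator is still closed-form and $1$-Lipschitz, and under weaker noise assumptions its error is at most $(1+o(1))\big(s(s+1)\sigma^2\log N/(aN)\big)^{1/(s+2)}$.

For Gaussian noise we prove optimality in three senses. 1) \textit{Worst case:} for $s\ge1$ this constant cannot be lowered. 2) \textit{Each design:} on every compact doubling space and for every design law, we determine the minimax error at high confidence up to a factor $1+o(1)$. The formula attains it without knowing the law. 3) \textit{Failure probability:} on closed Riemannian manifolds we find the limit of the minimax probability of missing a given accuracy. This adds two terms to Korostelev's first-order asymptotics. In dimension $d\ge2$ the limit is governed by the optimal sphere-packing density of $\R^d$, and the formula attains it. In dimension one the packing density is replaced by $4/\pi$.
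\end{abstract}

\section{Introduction}

In nonparametric regression on a metric space $(X,\rho)$, an unknown function $f:X\to\R$ is observed through
\begin{equation}\label{eq:model}
Y_n=f(X_n)+\xi_n,\qquad n=1,\dots,N,
\end{equation}
where the pairs $(X_n,\xi_n)$ are i.i.d.\ and $X_n$ has law $\mu$. We take $f$ to be $1$-Lipschitz. Other Lipschitz constants and H\"older exponents below one are covered by changing the metric. The task is to recover $f$ within $\varepsilon$ at every point, with probability at least $1-\delta$.

Hong, Ghoukasian and Kratsios~\cite{HGK} do this with an explicit formula. It needs no training, it is $1$-Lipschitz, and on the cube it is a sparse \texttt{ReLU} network. If $\mu(B(x,r))\ge ar^s$ and the noise satisfies a log-Sobolev inequality, their main theorem~\cite[Theorem~3.2]{HGK} guarantees accuracy $\varepsilon$ from a sample of order $\varepsilon^{-(s+2)}\log^{(s+2)/2}(1/(\varepsilon\delta))$. They prove no statistical lower bound.

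The surplus power of the logarithm can be removed by averaging more labels at each reference point. We ask a finer question: what exactly does uniform recovery cost, and does a closed-form Lipschitz formula pay more than the best estimator?

\subsection{Main Contributions}

\paragraph{The Formula}
For a bandwidth $h>0$ put $w_{z,h}(x)\eqdef(h-\rho(z,x))_+$. For a finite reference set $Z\subseteq X$ define, with $0/0=0$,
\begin{equation}\label{eq:formula}
V_z\eqdef\frac{\sum_{n}w_{z,h}(X_n)Y_n}{\sum_{n}w_{z,h}(X_n)},\qquad
\hat f_{Z,h}(x)\eqdef\frac12\Big(\min_{z\in Z}\{V_z+\rho(x,z)\}+\max_{z\in Z}\{V_z-\rho(x,z)\}\Big).
\end{equation}
The second stage is that of~\cite{HGK}, the midpoint of the envelopes of McShane~\cite{McShane} and Whitney~\cite{Whitney}. The first stage uses the classical triangular weights and does not split the sample.

Given an accuracy $\varepsilon>0$ and a slack $\gamma\in(0,1/3)$, scan $X_1,\dots,X_N$ in order and keep each point that is farther than $\gamma\varepsilon$ from all points kept before. Let $Z$ consist of the kept points, and set
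\begin{equation}\label{eq:default}
\hat f^{(\varepsilon,\gamma)}\eqdef\hat f_{Z,\,(1-2\gamma)\varepsilon}.
\end{equation}
This estimator uses no information about $\mu$ or the noise. Theorem~\ref{thm:main} is a finite-sample guarantee for it. For noise with variance proxy $\sigma^2$, it shows that
\begin{equation}\label{eq:complexity}
N=(1+o(1))\,\frac{(s+1)(s+2)\,\sigma^2}{a\,\varepsilon^{s+2}}\,\log\frac1{\varepsilon^s\delta}
\end{equation}
samples suffice as $\varepsilon\to0$, uniformly in $\delta$.

\subsection{Further Contributions: Exact Optimality of the Formula}

The following results concern Gaussian noise and compare the formula with all estimators.

\paragraph{The constant in the sample size}
For every $a>0$ and $s\ge1$, the sample size~\eqref{eq:complexity} is necessary on some admissible space (Proposition~\ref{prop:sharp}).

\paragraph{Every design on every doubling space}
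Two numbers $a$ and $s$ cannot describe an inhomogeneous design. Theorem~\ref{thm:doubling} expresses the minimax error of each individual doubling space $(X,\rho,\mu)$ through a weighted packing sum, with explicit relative error. It assumes no density, no mass condition and no doubling of $\mu$.

\paragraph{The minimax failure probability}
A first-order constant only locates the accuracy at which the best failure probability drops from one to zero. On closed $d$-dimensional manifolds, Theorem~\ref{thm:manifold} resolves the drop itself: the minimax failure probability converges to $1-e^{-\kappa_d\lambda}$, where $\lambda$ is an explicit Gaussian tail integral and
\[
\kappa_1=\frac4\pi,\qquad \kappa_d=\text{the optimal sphere-packing density of }\R^d\quad(d\ge2).
\]
The reason is that $V_z$ has its largest bias only when $f$ is a cone on the whole ball $B(z,h)$. For $d\ge2$, two such balls cannot overlap, so the least favourable functions are packings of cones. For $d=1$ they can overlap, and the packing problem becomes an eigenvalue problem.

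\subsection{Related Research}

\paragraph{Exact constants in the uniform norm}
The Euclidean rate is due to Stone~\cite{Stone}. Korostelev~\cite{Kor93} found the first-order constant on an interval, and Donoho~\cite{Donoho} connected it with optimal recovery. Bertin~\cite{Bertin} and Ga\"iffas~\cite{Gaiffas} treated random designs with a positive H\"older density on an interval; Ga\"iffas also adapts to the density. Bubenik, Carlsson, Kim and Luo~\cite{BCKL} obtained the constant on compact manifolds with equidistant design. Korostelev~\cite{Kor96} studied minimax deviation probabilities on the large-deviation scale.

Two of our ingredients come from this literature. One is the triangular kernel with bandwidth equal to the target accuracy (for the weights see also~\cite{SY,AL}). The other is the lower bound by disjoint cones with random signs. To our knowledge, the exact constant for arbitrary designs on doubling spaces is new, and so are the terms beyond first order, even on the circle. Gumbel limits in the tradition of Bickel and Rosenblatt~\cite{BR} describe the fluctuations of a given estimator. Ours includes the worst-case bias and an infimum over all estimators.

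\paragraph{Lipschitz and distance-based estimators}
Gottlieb, Kontorovich and Krauthgamer~\cite{GKK} bound the average loss of Lipschitz regression on doubling spaces, and Jiang~\cite{Jiang} gives uniform rates for nearest-neighbour regression. Lipschitz least squares has the optimal uniform rate in dimension one~\cite{SHZ}. Peng~\cite{Peng} recently showed that this persists in dimension two and fails by a polynomial factor in dimensions $d\ge3$. Solving the empirical risk problem exactly is therefore no substitute for~\eqref{eq:formula}.

\subsection*{Organization of Paper}
Section~\ref{s:prelim} fixes notation. Section~\ref{s:main} states the recovery guarantee, Section~\ref{s:opt} the optimality theorems, and Section~\ref{s:app} two explicit evaluations. Section~\ref{s:concl} records what remains open. All proofs are in Appendix~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

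\subsection{Notation}
Throughout, $(X,\rho)$ is compact, balls $B(x,r)$ are closed, and $\Lip$ is the class of $1$-Lipschitz functions $X\to\R$. A set is \emph{$r$-separated} if its pairwise distances are at least $r$, and \emph{strictly} so if they exceed $r$. It is an \emph{$r$-net} if the balls of radius $r$ about its points cover $X$. The doubling dimension of $X$ is at most $D$ if each ball is covered by at most $2^D$ balls of half the radius. We write $\Phi$ for the standard normal distribution function, $\bPhi=1-\Phi$, and $\omega_d$ for the volume of the Euclidean unit ball. Set
\begin{equation}\label{eq:v}
S(x,h)\eqdef\sum_{n=1}^Nw_{x,h}(X_n)^2,\qquad
v(x,h)\eqdef\int w_{x,h}^2\,d\mu=2\int_0^h(h-r)\,\mu(B(x,r))\,dr.
\end{equation}
Then $\E S(x,h)=Nv(x,h)$. Since $w_{x,ch}\ge c\,w_{x,h}$ for $c\ge1$,
\begin{equation}\label{eq:scale}
v(x,ch)\ge c^2v(x,h)\qquad(c\ge1).
\end{equation}

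\begin{definition}[Minimax failure probability and radius]
The \emph{Gaussian model} is~\eqref{eq:model} with $\xi_n\sim\mathcal N(0,\sigma^2)$ independent of $X_n$. In this model,
\[
\cR_N(\tilde f,\varepsilon)\eqdef\sup_{f\in\Lip}\PP_f(\|\tilde f-f\|_\infty>\varepsilon),\qquad
\cR_N^*(\varepsilon)\eqdef\inf_{\tilde f}\cR_N(\tilde f,\varepsilon),
\]
and $r_N^*(\delta)\eqdef\inf\{\varepsilon>0:\cR_N^*(\varepsilon)\le\delta\}$. The infimum is over all estimators, which may depend on $X$, $\mu$, $\sigma$ and $\varepsilon$.
\end{definition}

\begin{definition}[Sphere-packing density]
Let $M_R$ be the largest size of a $2$-separated subset of a ball of radius $R$ in $\R^d$. Then $\Delta_d\eqdef\lim_{R\to\infty}M_R/R^d$.
\end{definition}

It is classical that the limit exists and equals the supremum of the densities of periodic packings by unit balls; see~\cite[Appendix~A]{CE}.

\section{Reconstruction Guarantees}\label{s:main}

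\begin{assumption}[Distributional Assumptions]\label{ass}
There are $a,s,\sigma>0$ such that:
\begin{enumerate}
\item[(i)] $\mu(B(x,r))\ge ar^s$ for all $x\in X$ and $0<r\le\operatorname{diam}(X)$;
\item[(ii)] $\E[e^{t\xi_1}\mid X_1]\le e^{\sigma^2t^2/2}$ for all $t\in\R$, almost surely.
\end{enumerate}
\end{assumption}

Condition (i) is that of~\cite{HGK}. Their log-Sobolev condition with constant $C$ implies (ii) with $\sigma^2=C/2$, by Herbst's argument~\cite[Chapter~5]{Ledoux}. Condition (ii) also allows discrete noise and noise that depends on the location, such as binary labels.

\begin{theorem}[Uniform Recovery with the Sharp Sample Size]\label{thm:main}
Let Assumption~\ref{ass} hold. Fix $0<\varepsilon\le\operatorname{diam}(X)$, $\delta\in(0,1)$ and $\gamma\in(0,1/3)$, and put $M\eqdef a^{-1}(4/(\gamma\varepsilon))^s$. Suppose that
\begin{equation}\label{eq:N}
N\ge\frac1{a\varepsilon^s}\max\left\{\frac{(s+1)(s+2)}{(1-3\gamma)^{s+2}}\Big(\frac{\sigma^2}{\varepsilon^2}+\frac12\Big),\ \Big(\frac2\gamma\Big)^s\right\}\log\frac{3M}\delta.
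\end{equation}
Then:
\begin{enumerate}
\item[(i)] for every sample, $\hat f^{(\varepsilon,\gamma)}$ is $1$-Lipschitz and has at most $M$ reference points;
\item[(ii)] for every $f\in\Lip$, $\ \PP\big(\|\hat f^{(\varepsilon,\gamma)}-f\|_\infty\le\varepsilon\big)\ge1-\delta$.
\end{enumerate}
\end{theorem}

\subsection{Discussion and Implications}
The choice $\gamma=1/\log(1/\varepsilon)$ gives~\eqref{eq:complexity}. For fixed $\delta$, the error is therefore at most
\[
(1+o(1))\Big(\frac{s(s+1)\sigma^2}{a}\cdot\frac{\log N}{N}\Big)^{1/(s+2)}.
\]
Since the second stage is unchanged, the network realization in~\cite[Proposition~3.5]{HGK} still applies. On $([0,1]^d,\|\cdot\|_1)$ it writes $\hat f^{(\varepsilon,\gamma)}$ exactly as a \texttt{ReLU}-MLP of depth $O(\log M)$ with $O(M)$ nonzero parameters.

\section{Optimality Guarantees}\label{s:opt}
This section and the next concern the Gaussian model.

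\subsection{The Constant in the Sample Size}

\begin{proposition}[Sharpness of the Constant]\label{prop:sharp}
For every $a>0$ and $s\ge1$ there is a space $(X,\rho,\mu)$ satisfying Assumption~\ref{ass}(i) on which $\cR_N^*(\varepsilon)\le\delta\le1/2$ implies
\[
N\ge(1-o(1))\frac{(s+1)(s+2)\sigma^2}{a\,\varepsilon^{s+2}}\log\frac1{\varepsilon^s\delta}
\]
as $\varepsilon\to0$, uniformly in $\delta$.
\end{proposition}

\subsection{Every Design on a Doubling Space}
Let $\mu$ be any Borel probability measure on $X$, and let $\delta\in(0,1/2]$. Define
\[
Q_N(t)\eqdef\sup_{P\ 2t\text{-separated}}\ \sum_{x\in P}\exp\Big(-\frac{Nv(x,t)}{2\sigma^2}\Big),\qquad
t_N\eqdef\inf\{t>0:Q_N(t)\le\delta\},
\]
and $\Lambda_N\eqdef\min_xNv(x,t_N)/(2\sigma^2)$. We shall see that $\Lambda_N\ge\log(1/\delta)$.

When $\delta$ is prescribed in place of $\varepsilon$, the bandwidth can be read off the design. For $k\in\mathbb Z$ let $h_k=(1+\gamma)^k$, and fix a maximal strictly $\gamma h_k$-separated set $Z_k\subseteq X$. Put
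\begin{equation}\label{eq:khat}
\hat k\eqdef\min\Big\{k:\sum_{z\in Z_k}e^{-S(z,h_k)/(2\sigma^2)}\le\frac\delta4\Big\},\qquad
\hat f^{\rm ad}\eqdef\hat f_{Z_{\hat k},h_{\hat k}}.
\end{equation}
This estimator uses $X$, $\sigma$, $\delta$ and $\gamma$, but not $\mu$.

\begin{theorem}[Exact Minimax Radius for Every Design]\label{thm:doubling}
Let $X$ have doubling dimension at most $D$. If $\gamma\in(0,1/4]$ satisfies
\begin{equation}\label{eq:cond}
t_N\le\gamma\sigma/4\qquad\text{and}\qquad\gamma\Lambda_N\ge(D+2)\log(10/\gamma),
\end{equation}
then $\cR_N\big(\hat f^{\rm ad},(1+\gamma)^3t_N\big)\le\delta$ and
\[
(1-\gamma)\,t_N\le r_N^*(\delta)\le(1+\gamma)^3\,t_N.
\]
In particular, $r_N^*(\delta)/t_N\to1$ whenever $t_N\to0$ and $\Lambda_N\to\infty$ with $D$ and $\sigma$ fixed.
\end{theorem}

The last two conditions hold for every fixed $\mu$ of full support if $\delta\to0$ and $\log(1/\delta)=o(N)$, because $Q_N(t)$ decays exponentially in $N$ for each fixed $t$. They also hold for fixed $\delta$ if $\mu(B(x,r))\asymp r^s$. In that case $Q_N(t)$ lies between $ct^{-s}e^{-CNt^{s+2}}$ and $Ct^{-s}e^{-cNt^{s+2}}$ for small $t$, so $\Lambda_N\asymp\log N$ and the relative error is $O(\log\log N/\log N)$.

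\subsection{The Minimax Failure Probability on Manifolds}
Let $X$ be a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$, with geodesic distance $\rho$. Let $\mu$ have a positive H\"older continuous density $p$. Put $c_d\eqdef2\omega_d/((d+1)(d+2))$ and
\[
\lambda_N(\varepsilon)\eqdef\frac1{\omega_d\,\varepsilon^d}\int_X\bPhi\Big(\frac{\sqrt{c_dN p(x)\,\varepsilon^{d+2}}}{\sigma}\Big)\,d\vol(x),\qquad
\kappa_d\eqdef\begin{cases}4/\pi,&d=1,\\ \Delta_d,&d\ge2.\end{cases}
\]

\begin{theorem}[Exact Minimax Failure Probability]\label{thm:manifold}
Suppose that $\lambda_N(\varepsilon_N)\to\lambda\in(0,\infty)$. Then
\[
\lim_{N\to\infty}\cR_N^*(\varepsilon_N)=1-e^{-\kappa_d\lambda}.
\]
If $d\ge2$ and $\gamma_N=(\log N)^{-2}$, then $\cR_N(\hat f^{(\varepsilon_N,\gamma_N)},\varepsilon_N)$ has the same limit.
\end{theorem}

For $d=1$ the limit is approached arbitrarily closely by adding the explicit correction~\eqref{eq:corrected} to the values $V_z$. The known packing densities are $\Delta_2=\pi/\sqrt{12}$, $\Delta_3=\pi/\sqrt{18}$~\cite{Hales}, $\Delta_8=\pi^4/384$~\cite{Via} and $\Delta_{24}=\pi^{12}/12!$~\cite{CKMRV}. The estimator~\eqref{eq:default} is optimal in every dimension $d\ge2$ without any knowledge of $\Delta_d$.

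\section{Applications}\label{s:app}

\begin{cor}[Three-Term Expansion on Manifolds]\label{cor:expansion}
In Theorem~\ref{thm:manifold} let $\mu$ be uniform, and fix $\delta\in(0,1)$. Put $\bar N=c_dN/(\sigma^2\vol X)$ and $A=\frac{2d}{d+2}\log\bar N$. Then
\[
\bar N\,r_N^*(\delta)^{d+2}=A-\frac{3d+2}{d+2}\log A+2\log\frac{\kappa_d\vol X}{\sqrt{2\pi}\,\omega_d\log\frac1{1-\delta}}+o(1).
\]
\end{cor}

The term $A$ alone gives the constants of~\cite{Kor93,BCKL} for Lipschitz functions. The next result shows that a boundary can change the first-order constant.

\begin{cor}[The Cube]\label{cor:cube}
For the uniform design on $([0,1]^d,\|\cdot\|_\infty)$ and fixed $\delta\in(0,1/2]$,
\[
r_N^*(\delta)\sim\Big(\frac{(d+1)\sigma^2\log N}{2N}\Big)^{1/(d+2)}.
\]
\end{cor}

The proof shows that the faces of dimension one and two determine this constant, however large $d$ is.

\section{Conclusion}\label{s:concl}
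With triangular weights, the two-stage formula attains the minimax constant on doubling spaces. On closed manifolds of dimension at least two it attains the minimax failure probability as well. The optimality statements are for Gaussian noise and a known Lipschitz constant. On a space that is not doubling, Theorem~\ref{thm:main} still applies, but we do not determine the minimax constant of that particular space. We also do not claim that the constant in~\eqref{eq:complexity} is sharp for $s<1$.

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Three Lemmata on General Metric Spaces}

The first lemma is the stability estimate for central envelopes from~\cite{HGK}.

\begin{lem}[Envelopes]\label{lem:env}
For any values $(V_z)_{z\in Z}$, the midpoint in~\eqref{eq:formula} is $1$-Lipschitz. If $f\in\Lip$, $Z$ is an $r$-net and $\max_z|V_z-f(z)|\le h$, then the midpoint is within $h+r$ of $f$ everywhere.
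\end{lem}
\begin{proof}
Minima, maxima and averages preserve $1$-Lipschitz continuity. For all $z$ we have $V_z+\rho(x,z)\ge f(x)-h$ and $V_z-\rho(x,z)\le f(x)+h$. A point $z$ within $r$ of $x$ shows that the minimum is at most $f(x)+h+2r$ and the maximum at least $f(x)-h-2r$. Average these bounds.
\end{proof}

\begin{lem}[One reference point]\label{lem:point}
Under Assumption~\ref{ass}(ii), for $f\in\Lip$ and any $z,h$ determined by the design,
\[
\PP\big(|V_z-f(z)|>h\bigm|X_1,\dots,X_N\big)\le2e^{-S(z,h)/(2\sigma^2)}.
\]
\end{lem}
\begin{proof}
We may assume $S(z,h)>0$. Write $w_n=w_{z,h}(X_n)$. For $\tau\in\{-1,1\}$,
\begin{equation}\label{eq:identity}
\tau(V_z-f(z))>h\iff\tau\sum_nw_n\xi_n>\sum_nw_n\big(h-\tau(f(X_n)-f(z))\big).
\end{equation}
The last sum is at least $\sum_nw_n^2=S(z,h)$. Apply Markov's inequality to $\exp(\tau\sigma^{-2}\sum_nw_n\xi_n)$.
\end{proof}

\begin{lem}[Disjoint cones]\label{lem:lower}
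In the Gaussian model, if $P$ is $2h$-separated and $\varepsilon<h$, then
\[
\cR_N^*(\varepsilon)\ge1-\exp\Big(-\sum_{x\in P}\bPhi\big(\sqrt{Nv(x,h)}/\sigma\big)\Big).
\]
\end{lem}
\begin{proof}
Let $f=\sum_{x\in P}\chi_xw_{x,h}$ with independent uniform signs $\chi_x$. At each point at most one summand is nonzero. If $w_{x,h}(y)>0$ and $w_{x',h}(y')>0$ with $x\ne x'$, then
\[
w_{x,h}(y)+w_{x',h}(y')\le\rho(x,x')-\rho(x,y)-\rho(x',y')\le\rho(y,y').
\]
Hence $f\in\Lip$. An estimator with error below $h$ identifies every sign. Given the design, the signs are observed through disjoint groups of labels, so the best probability of identifying all of them is $\prod_x\phi(S(x,h))$, where $\phi(S)=\Phi(\sqrt S/\sigma)$. The function $\phi$ is positive, increasing and concave.

We decouple the factors as for balls in bins~\cite{DR}. Suppose that a nonnegative random vector $(W_x)$ has at most one nonzero coordinate, and that the functions $\phi_x\ge0$ are nondecreasing. Then
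\[
\E\prod_x\phi_x(W_x)=\prod_x\phi_x(0)+\sum_x\big(\E\phi_x(W_x)-\phi_x(0)\big)\prod_{x'\ne x}\phi_{x'}(0)\le\prod_x\E\phi_x(W_x).
\]
Replace the vectors $(w_{x,h}(X_n)^2)_{x\in P}$, one $n$ at a time, by vectors with independent coordinates and the same marginals. By the last display, no replacement decreases the expected product. With Jensen's inequality,
\[
\E\prod_x\phi(S(x,h))\le\prod_x\E\phi(S(x,h))\le\prod_x\phi(Nv(x,h)).
\]
Finally use $1-y\le e^{-y}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\gamma\varepsilon$, $h=\varepsilon-2\eta$ and $h'=\varepsilon-3\eta$. Fix a maximal strictly $\eta/2$-separated set $Z'\subseteq X$; it is an $\eta/2$-net. The balls $B(z',\eta/4)$ are disjoint, so $|Z'|\le M$. Assign to each $z\in Z$ a point $z'\in Z'$ within $\eta/2$. This map is injective because $Z$ is strictly $\eta$-separated. With Lemma~\ref{lem:env}, this proves (i).

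Except with probability $Me^{-Na(\eta/2)^s}\le\delta/3$, every ball $B(z',\eta/2)$ contains a sample point. The sample is then an $\eta$-net, and $Z$ is a $2\eta$-net.

Next, $S(z,h)\ge S(z',h')$, so Lemma~\ref{lem:point} gives
\[
\PP\Big(\max_{z\in Z}|V_z-f(z)|>h\Big)\le2\sum_{z'\in Z'}\E e^{-S(z',h')/(2\sigma^2)}
\le2\sum_{z'\in Z'}\exp\Big(-\frac{Nv(z',h')}{2\sigma^2+\varepsilon^2}\Big).
\]
The second step uses independence of the $X_n$ and $1-e^{-y}\ge y/(1+y)$. By~\eqref{eq:v}, $v(z',h')\ge2a(h')^{s+2}/((s+1)(s+2))$. Thus~\eqref{eq:N} bounds the last display by $2\delta/3$. Outside the two exceptional events, Lemma~\ref{lem:env} bounds the error by $h+2\eta=\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $X=\R/\mathbb Z$ with Lebesgue measure and $\rho(x,y)=(2|x-y|/a)^{1/s}$, where $|x-y|$ is arc length. This is a metric since $s\ge1$, and $\mu(B(x,r))=ar^s$ up to the diameter. Let $h=\varepsilon(1+\varepsilon)$. There is a $2h$-separated set with at least $c\varepsilon^{-s}$ points, where $c=c(a,s)>0$. Lemma~\ref{lem:lower} gives
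\[
c\varepsilon^{-s}\,\bPhi(u)\le-\log(1-\delta)\le2\delta,\qquad u^2=\frac{2aNh^{s+2}}{(s+1)(s+2)\sigma^2}.
\]
The claim follows from $\log\bPhi(u)\sim-u^2/2$ as $u\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:doubling}}

The function $Q_N$ is nonincreasing, exceeds $\delta$ near zero, and tends to zero at infinity. So $t=t_N\in(0,\infty)$. Put $u_x^2=Nv(x,t)/\sigma^2$. Let the argument of $Q_N$ tend to $t$ from below and from above. Compactness of $X$ and continuity of $v$ give:
\begin{enumerate}
\item[(a)] some $2t$-separated set $P$ has $\sum_{x\in P}e^{-u_x^2/2}\ge\delta$;
\item[(b)] every strictly $2t$-separated set $P$ has $\sum_{x\in P}e^{-u_x^2/2}\le\delta$.
\end{enumerate}
Applied to singletons, (b) shows $\Lambda_N\ge\log(1/\delta)$.

\paragraph{Step 1: Lower bound}
By~\eqref{eq:cond}, $u_x^2\ge2\Lambda_N\ge2$ and $e^{\gamma u_x^2/4}\ge10/\gamma$. Integrate the Gaussian density over $[(1-\gamma)u_x,(1-\gamma/2)u_x]$ to get
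\[
\bPhi((1-\gamma)u_x)\ge\frac{\gamma u_x}{2\sqrt{2\pi}}\,e^{\gamma u_x^2/4}\,e^{-u_x^2/2}\ge2e^{-u_x^2/2}.
\]
Apply Lemma~\ref{lem:lower} with $h=(1-\gamma)t$ and the set in (a), using~\eqref{eq:scale}. For every $\varepsilon<h$ we obtain $\cR_N^*(\varepsilon)\ge1-e^{-2\delta}>\delta$.

\paragraph{Step 2: Upper bound}
The sum in~\eqref{eq:khat} tends to zero as $k\to\infty$ and has lower limit at least one as $k\to-\infty$. So $\hat k$ is well defined. By Lemmata~\ref{lem:env} and~\ref{lem:point}, given the design, $\|\hat f^{\rm ad}-f\|_\infty\le(1+\gamma)h_{\hat k}$ with probability at least $1-\delta/2$. Choose $k$ with $(1+\gamma)t\le h_k<(1+\gamma)^2t$. It suffices to show $\PP(\hat k>k)\le\delta/2$.

A ball of radius $2t$ is covered by at most $(8/\gamma)^D$ balls of radius $\gamma t/2$, and each of these contains at most one point of $Z_k$. Greedy colouring therefore splits $Z_k$ into at most $(8/\gamma)^D$ strictly $2t$-separated sets. By (b) and~\eqref{eq:cond},
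\[
\Sigma\eqdef\sum_{z\in Z_k}e^{-(1+\gamma)u_z^2/2}\le(8/\gamma)^De^{-\gamma\Lambda_N}\delta\le\delta/4.
\]
The variable $S=S(z,h_k)$ is a sum of independent terms in $[0,h_k^2]$. Also $h_k\le\gamma\sigma/2$, and $\E S\ge(1+\gamma)^2\sigma^2u_z^2$ by~\eqref{eq:scale}. Chernoff's inequality gives
\[
\PP\big(S<(1-\gamma/2)\E S\big)\le e^{-\gamma^2\E S/(8h_k^2)}\le e^{-(1+\gamma)u_z^2/2}.
\]
Note that $(1-\gamma/2)(1+\gamma)^2\ge1+\gamma$. So, except with probability $\Sigma$, we have $S(z,h_k)\ge(1+\gamma)\sigma^2u_z^2$ for all $z\in Z_k$. The sum in~\eqref{eq:khat} is then at most $\Sigma\le\delta/4$, and $\hat k\le k$. \qed

\subsection{Proof of Theorem~\ref{thm:manifold}}

\subsubsection{Step 1: Rescaling}
Put $L=\log N$ and $\gamma=L^{-2}$. Take $h=(1-2\gamma)\varepsilon_N$ in the upper bounds and $h=(1+\gamma)\varepsilon_N$ in the lower bounds. Since $\lambda\in(0,\infty)$ and $p$ is bounded above and below, $\varepsilon_N\to0$ and $Nh^{d+2}\asymp\log(1/h)\asymp L$. All statements below are for large $N$. Constants and error terms are uniform over $f\in\Lip$, over locations, and over the good designs defined shortly.

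From now on, balls, separation and the volume element $dx$ refer to the metric $\varrho=\rho/h$. The function $F=f/h$ is $1$-Lipschitz for $\varrho$. Define
\begin{gather*}
w_x=(1-\varrho(x,\cdot))_+,\qquad\beta_x=\frac{Nh^{d+2}p(x)}{\sigma^2}\asymp L,\qquad u_x^2=c_d\beta_x,\\
m(g)=\frac{h^2}{\sigma^2}\sum_ng(X_n),\qquad G(g)=\frac h{\sigma^2}\sum_ng(X_n)\xi_n.
\end{gather*}
Given the design, $G$ is a centred Gaussian process with $\operatorname{Var}G(g)=m(g^2)$. Also $\E m(g)=\int g(y)\beta_y\,dy$. On each ball $B(x,2L)$, normal coordinates distort distances and volumes by a factor $1+O(h)$, and $\beta$ varies by $O(N^{-c})$ for some $c>0$. In particular $\int w_x^2=c_d+O(h)$.

Recall that $\bPhi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$. Changing $u_x^2$ by $o(1)$ therefore changes $\bPhi(u_x)$ by a factor $1+o(1)$. So $\bPhi(u_x)$ is constant up to such a factor on balls of radius $2L$, and
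\begin{equation}\label{eq:int}
\int\bPhi(u_x)\,dx=\omega_d\lambda_N(h)\to\omega_d\lambda.
\end{equation}
For the same reason, if $W$ is centred Gaussian with variance $u_x^2+o(1)$ and $b$ is bounded, then
\begin{equation}\label{eq:tail}
\PP(W>u_x^2-b)=(1+o(1))\,e^b\,\bPhi(u_x).
\end{equation}

Let $\alpha=1/(d+2)$, and partition $X$ into the Voronoi cells of a maximal $h^\alpha$-separated set. Each cell has diameter at most $2h^\alpha$ and expected sample count at least $ch^{d\alpha-2}$. Call the design \emph{good} if all counts are within a factor $1\pm h^\alpha$ of their means. By Chernoff's inequality, each of the polynomially many cells fails with probability at most $2e^{-c/h}$. So the design is good with probability $1-o(1)$. For a good design, $m(\mathbf 1_{B(x,3)})\le CL$, and
\begin{equation}\label{eq:quad}
m(g)=\beta_x\int g+O(N^{-c})
\end{equation}
for all $O(1)$-Lipschitz $g$ supported in $B(x,3)$. Except when applying Lemma~\ref{lem:lower}, we condition on a good design.

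Consider the estimator~\eqref{eq:default}. Its reference set $Z$ is $\gamma$-separated. Since $2h^\alpha\le\gamma$, it is also a $2\gamma\varepsilon_N$-net for the original metric $\rho$. For $\tau\in\{-1,1\}$ define the \emph{defect}
\[
\dd_\tau(x)\eqdef\int w_x(y)\big(\varrho(x,y)-\tau(F(y)-F(x))\big)\,dy,
\]
whose integrand is nonnegative. By Lemma~\ref{lem:env} and~\eqref{eq:identity}, the error can exceed $\varepsilon_N$ only if $\tau G(w_z)>T_{z,\tau}$ for some $z\in Z$ and some sign $\tau$, where
\begin{equation}\label{eq:T}
T_{z,\tau}\eqdef m\big(w_z\,(1-\tau(F-F(z)))\big)=u_z^2+\beta_z\dd_\tau(z)+O(N^{-c}).
\end{equation}

The balls $B(z,\gamma/3)$ are disjoint, so~\eqref{eq:int} gives $\sum_{z\in Z}e^{-u_z^2/2}=O(L^{2d+1})$. Call a family of events indexed by $(z,\tau)$ \emph{negligible} if their probabilities are $O(e^{-u_z^2/2-cL})$ for some $c>0$. The union of a negligible family has probability $o(1)$.

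\subsubsection{Step 2: Rigidity of Cones}
Let $\ell_1=1$, and let $\ell_d=2$ for $d\ge2$.

\begin{lem}[Rigidity]\label{lem:rigid}
\textup{(i)} There is $c_0>0$ such that $\dd_\tau(x)+\dd_\tau(x')\ge c_0\varrho(x,x')$ whenever $\gamma\le\varrho(x,x')\le1/4$.

\textup{(ii)} For each $\vartheta\in(0,1/4]$ there is $\nu>0$ such that, for large $N$, the following holds. If $\dd_\tau(x)\le\nu$, then $|F-F(x)-\tau\varrho(x,\cdot)|\le\vartheta$ on $B(x,1)$. If moreover $\dd_{\tau'}(x')\le\nu$ and $\varrho(x,x')\le\ell_d-\vartheta$, then $\tau'=\tau$ and $\varrho(x,x')\le\vartheta$.
\end{lem}
\begin{proof}
(i) The sum of two nonnegative numbers is at least their absolute difference. With $b=\tau(F(x)-F(x'))$, this gives
\[
\dd_\tau(x)+\dd_\tau(x')\ge\int\min\{w_x(y),w_{x'}(y)\}\,\big|\varrho(x,y)-\varrho(x',y)+b\big|\,dy.
\]
Up to an error $O(h)=o(\gamma)$, we may evaluate the integral in $\R^d$. Let $\bar x$ be the midpoint of $x$ and $x'$, and restrict to $B(\bar x,1/2)$, where both weights are at least $1/4$. Reflection through $\bar x$ changes the sign of $|y-x|-|y-x'|$. So the unweighted integral over this ball is smallest when $b=0$. On the ball,
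\[
\big||y-x|-|y-x'|\big|=\frac{2|\langle y-\bar x,x-x'\rangle|}{|y-x|+|y-x'|}\ge|\langle y-\bar x,x-x'\rangle|,
\]
and the right side integrates to a positive multiple of $|x-x'|$.

(ii) Suppose that there are counterexamples with $\nu\to0$ and $N\to\infty$. Use normal coordinates at $x$ and subtract $F(x)$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions converges locally uniformly to a $1$-Lipschitz function $F_\infty$ on $\R^d$. We may take the signs to be fixed and $x'$ to converge. The limit has zero defect at $0$, so $F_\infty(y)=\tau|y|$ on $B(0,1)$. This proves the first assertion.

In the second assertion we also have $F_\infty(y)=F_\infty(x')+\tau'|y-x'|$ on $B(x',1)$, with $|x'|<\ell_d$. If $d\ge2$, comparing gradients shows that $y$ and $y-x'$ are parallel for all $y$ in a nonempty open set, which forces $x'=0$. If $d=1$, then $F_\infty$ has a corner at $x'\in(-1,1)$, and again $x'=0$. In both cases $\tau'=\tau$ follows, a contradiction.
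\end{proof}

Fix $\vartheta$ and $\nu$ as in (ii), and consider the pairs $(z,\tau)\in Z\times\{-1,1\}$ with $\dd_\tau(z)\le\nu$. By (ii), being within distance $\vartheta$ is an equivalence relation on these pairs. Call its classes \emph{clusters}. The $j$th cluster has a single sign $\tau_j$. Let its \emph{centre} $z_j$ be a point of the cluster with the smallest defect. Distinct centres are more than $\ell_d-\vartheta$ apart. The clusters depend on $f$ and the design, but not on the noise.

\subsubsection{Step 3: Each Cluster Counts Once}
The offsets in the next lemma are needed only for $d=1$.

\begin{lem}[Localization]\label{lem:local}
There is $\vartheta_0\in(0,1/4]$ such that the following holds for all fixed $\vartheta\le\vartheta_0$ and $b_*\ge0$. Let the numbers $b_j\in[-b_*,b_*]$ not depend on the noise. Put $b_{z,\tau}=b_j$ on the $j$th cluster and $b_{z,\tau}=b_*$ outside the clusters. Then
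\[
\PP\big(\exists\,(z,\tau):\ \tau G(w_z)>T_{z,\tau}-b_{z,\tau}\big)\le1-\exp\Big(-\sum_je^{b_j}\bPhi(u_{z_j})\Big)+o(1).
\]
\end{lem}
\begin{proof}
We use the bound $\PP(W>y)\le\exp(-y+\frac12\operatorname{Var}W)$ for centred Gaussian $W$. Outside the clusters, it shows with~\eqref{eq:T} that each event has probability $O(e^{-u_z^2/2-\nu\beta_z})$. These events are negligible.

Put $y_j=u_{z_j}^2-b_j-1/L$ and $\mathcal A_j=\{\tau_jG(w_{z_j})>y_j\}$. Let $z$ lie in the $j$th cluster, at distance $r$ from $z_j$. By Lemma~\ref{lem:rigid}(i) and the choice of $z_j$, we have $\dd_{\tau_j}(z)\ge c_0r/2$. Thus
\[
T_{z,\tau_j}-b_j\ge y_j+c_1Lr,\qquad m\big((w_z-w_{z_j})^2\big)\le C_1Lr^2,
\]
where $c_1,C_1>0$ do not depend on $\vartheta$, $\nu$ or $b_*$. Set $\vartheta_0=\min\{1/4,c_1/C_1\}$.

Suppose that the event at $(z,\tau_j)$ occurs and $\mathcal A_j$ does not. Then $z\ne z_j$, so $k\eqdef\vartheta_0/r\in[1,L^2]$. The function $g=kw_z-(k-1)w_{z_j}$ satisfies $\tau_jG(g)>y_j+c_1\vartheta_0L$. On the other hand,
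\begin{align*}
m(g^2)&=k\,m(w_z^2)-(k-1)\,m(w_{z_j}^2)+k(k-1)\,m\big((w_z-w_{z_j})^2\big)\\
&\le u_{z_j}^2+C_1\vartheta_0^2L+o(1).
\end{align*}
So this happens with probability $O(e^{-u_z^2/2-c_1\vartheta_0L/2})$, which is negligible.

It remains to bound $\PP(\bigcup_j\mathcal A_j)$. By~\eqref{eq:tail}, $\PP(\mathcal A_j)=(1+o(1))e^{b_j}\bPhi(u_{z_j})$. These probabilities tend to zero uniformly, and their sum is bounded by~\eqref{eq:int}. The event $\mathcal A_j$ is independent of the family of all $\mathcal A_i$ with $\varrho(z_i,z_j)\ge2$. Write $i\sim j$ for the remaining $i\ne j$, of which there are boundedly many. The Lov\'asz local lemma~\cite[Lemma~5.1.1]{AS} states that if $q_j\in[0,1)$ and $\PP(\mathcal A_j)\le q_j\prod_{i\sim j}(1-q_i)$ for all $j$, then $\PP(\bigcap_j\mathcal A_j^c)\ge\prod_j(1-q_j)$. For any fixed $\iota>0$ and large $N$, it applies with $q_j=(1+\iota)\PP(\mathcal A_j)$. Let $\iota\downarrow0$.
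\end{proof}

\subsubsection{Step 4: Dimensions $d\ge2$}

\paragraph{Upper bound}
Apply Lemma~\ref{lem:local} with $b_*=0$. The centres are $(2-\vartheta)$-separated. By the definition of $\Delta_d$, each ball of radius $L$ contains at most $(1+o(1))\Delta_d(1-\vartheta/2)^{-d}L^d$ of them. Also
\[
\omega_dL^d\sum_j\bPhi(u_{z_j})=(1+o(1))\int\bPhi(u_y)\,\#\{j:z_j\in B(y,L)\}\,dy.
\]
By~\eqref{eq:int}, $\sum_j\bPhi(u_{z_j})\le(1-\vartheta/2)^{-d}\Delta_d\lambda+o(1)$. The estimator does not depend on $\vartheta$, so letting $\vartheta\downarrow0$ gives
\[
\limsup_N\cR_N(\hat f^{(\varepsilon_N,\gamma_N)},\varepsilon_N)\le1-e^{-\Delta_d\lambda}.
\]

\paragraph{Lower bound}
Fix $\Delta'<\Delta_d$. There is a periodic set $\Pi\subset\R^d$ with minimal distance greater than $2$ and at least $\Delta'/\omega_d$ points per unit volume. Let $(x_i)$ be a maximal $L$-separated set in $X$, and put
\[
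U_i=B(x_i,L)\setminus\bigcup_{j<i}B(x_j,L+2).
\]
These sets are at distance at least $2$ from each other. The rest of $X$ lies in the shells $B(x_i,L+2)\setminus B(x_i,L)$. Each shell has $O(1/L)$ times the volume of $B(x_i,L/3)$, and those balls are disjoint. Hence $\sum_i\int_{U_i}\bPhi(u_x)\,dx\to\omega_d\lambda$.

In normal coordinates at $x_i$, averaging over translations shows that some translate of $\Pi$ has at least $(1-o(1))(\Delta'/\omega_d)\int_{U_i}dx$ points in $U_i$. The union $P$ of these point sets is $2$-separated, and $\sum_{x\in P}\bPhi(u_x)\ge\Delta'\lambda-o(1)$. Since $Nv(x,h)/\sigma^2=u_x^2+o(1)$, Lemma~\ref{lem:lower} gives $\liminf_N\cR_N^*(\varepsilon_N)\ge1-e^{-\Delta'\lambda}$. Letting $\Delta'\uparrow\Delta_d$ proves the theorem for $d\ge2$.

\subsubsection{Step 5: An Eigenfunction for $d=1$}
Now $X$ is a circle. Fix an even $K\ge2$, and cut the rescaled circle into \emph{blocks} of length $K$ and one leftover arc of length less than $K$. We identify each block with $[0,K)$, and write $u$ for the value of $u_x$ at its left end. By~\eqref{eq:int},
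\begin{equation}\label{eq:blocks}
\sum_{\text{blocks}}\bPhi(u)\to2\lambda/K.
\end{equation}

For $\chi\in\{-1,1\}^K$, let $\chi^k$ be $\chi$ with entries $k$ and $k+1$ exchanged. If $a_1<\dots<a_n$ are the positions of the entries $+1$, put
\[
\psi(\chi)\eqdef\Big|\det\Big(\sin\frac{\pi ia_j}{K+1}\Big)_{i,j=1}^n\Big|,\qquad
E_K\eqdef\sum_{i=1}^{K/2}2\cos\frac{\pi i}{K+1},
\]
with $\psi=1$ for $n=0$. A Riemann sum gives $E_K/K\to2/\pi$. The next lemma is the free-fermion solution of the XY chain by Lieb, Schultz and Mattis~\cite{LSM}.

\begin{lem}[Eigenfunction]\label{lem:eigen}
The function $\psi$ is positive, and $\sum_{k:\,\chi_k\ne\chi_{k+1}}\psi(\chi^k)\le E_K\,\psi(\chi)$, with equality if $\sum_k\chi_k=0$.
\end{lem}
\begin{proof}
Put $\phi_j=\pi a_j/(K+1)$. The ratio $\sin(i\phi)/\sin\phi$ is a polynomial of degree $i-1$ in $\cos\phi$. So the determinant is a nonzero constant times $\prod_j\sin\phi_j\prod_{i<j}(\cos\phi_j-\cos\phi_i)$. For given $n$ it is nonzero and of constant sign. It vanishes if two of the $a_j$ coincide or if one equals $0$ or $K+1$.

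Add the determinants obtained by changing one $a_j$ by $\pm1$. Leibniz's formula and $\sin(x+y)+\sin(x-y)=2\sin x\cos y$ show that the sum is $\sum_{i\le n}2\cos\frac{\pi i}{K+1}$ times the original determinant. The nonzero terms correspond to the exchanges, and the factor is largest for $n=K/2$.
\end{proof}

\subsubsection{Step 6: The Lower Bound for $d=1$}
Independently for each block, draw $\chi$ with $\sum_k\chi_k=0$, with probability proportional to $\psi(\chi)^2$. Let $F$ vanish at the ends of the block and have slope $\chi_k$ on $[k-1,k]$. Let $F=0$ on the leftover arc. Two different functions of this form differ by at least $2$ at some integer point. Since $\varepsilon_N<h$, an estimator with error at most $\varepsilon_N$ identifies $\chi$ in every block. Given the design, the blocks are independent, and the best rule chooses the posterior mode in each.

Suppose that $\chi$ is the truth and $(\chi_k,\chi_{k+1})=(-\tau,\tau)$. Passing to $\chi^k$ adds $2\tau w_k$ to $F$, and the log-likelihood ratio is $2\tau G(w_k)-2m(w_k^2)$. So $\chi^k$ has larger posterior probability than $\chi$ exactly when
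\[
\tau G(w_k)>m(w_k^2)-\log\frac{\psi(\chi^k)}{\psi(\chi)}.
\]
By~\eqref{eq:tail}, this has probability $(1+o(1))\bPhi(u)\psi(\chi^k)/\psi(\chi)$.

For $k\ne k'$ we have $\int w_kw_{k'}\le\frac16=\frac14\int w_k^2$. If two of these events occur, then a centred Gaussian variable of variance at most $\frac52u^2+o(1)$ exceeds $2u^2-O(1)$. This has probability $O(e^{-4u^2/5})=o(\bPhi(u))$. By Bonferroni's inequality and Lemma~\ref{lem:eigen}, the posterior mode is wrong in a given block with probability at least $(E_K-o(1))\bPhi(u)$. Now~\eqref{eq:blocks} gives
\[
\liminf_N\cR_N^*(\varepsilon_N)\ge1-e^{-2\lambda E_K/K},
\]
and the right side tends to $1-e^{-4\lambda/\pi}$ as $K\to\infty$.

\subsubsection{Step 7: The Upper Bound for $d=1$}
We add to $V_z$ an estimate of the prior term from Step 6, in a form that makes sense for every Lipschitz function.

\paragraph{The correction}
For $g\in[-1,1]^K$, let $\psi(g)=\E\psi(\chi)$, where the $\chi_k$ are independent signs with means $g_k$. Let $g^{k,\tau}$ be $g$ with entries $k$ and $k+1$ replaced by $(\tau,-\tau)$, and put
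\[
\Theta_k(g)\eqdef\log\psi(g^{k,1})-\log\psi(g^{k,-1}),\qquad1\le k<K.
\]
These functions are Lipschitz and bounded by some $b_0=b_0(K)$. The function $\Theta_k$ does not depend on $g_k$ or $g_{k+1}$.

Fix an integer $J\ge2$. In each block, for $0\le i<J$ and $1\le k\le K$, define the \emph{window}
\[
I_{i,k}=\Big[k-1+\frac iJ,\ k-1+\frac{i+1}J\Big].
\]
Let $g_i\in[-1,1]^K$ list the average slopes of $F$ over $I_{i,1},\dots,I_{i,K}$. If $z$ lies in the open gap between $I_{i,k}$ and $I_{i,k+1}$ within a block, put $H_{z,i}=\Theta_k(g_i)$. For all other $z$ put $H_{z,i}=0$. Set $H_z=J^{-1}\sum_iH_{z,i}$. If $z$ lies in such a gap, the two adjacent windows are contained in $[z-1,z]$ and $[z,z+1]$, and all other windows $I_{i,k'}$ are disjoint from $B(z,1)$. Hence $H_z$ depends only on the values of $F$ at window endpoints outside $B(z,1)$.

At each window endpoint $y$, let $\hat F(y)$ be the mean of $Y_n/h$ over $X_n\in B(y,\zeta)$. Define $\hat H_z$ like $H_z$, using $\hat F$ and truncating the slopes to $[-1,1]$. Choose $\zeta=\zeta(K,J)\in(0,1)$ so small that errors of at most $3\zeta$ at the endpoints outside $B(z,1)$ imply $|\hat H_z-H_z|\le1/J$. The corrected estimator is~\eqref{eq:default} with $V_z$ replaced by
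\begin{equation}\label{eq:corrected}
V_z+\frac{\sigma^2\hat H_z}{\sum_nw_{z,h}(X_n)}.
\end{equation}
As in Step 1, its error can exceed $\varepsilon_N$ only if $\tau G(w_z)>T_{z,\tau}-\tau\hat H_z$ for some $(z,\tau)$.

\paragraph{Replacing $\hat H$ by $H$}
Let $\PP'$ have density $\exp(\tau G(w_z)-m(w_z^2)/2)$ with respect to $\PP$. Under $\PP'$ the rescaled regression function is $F+\tau w_z$. It is $2$-Lipschitz and equals $F$ outside $B(z,1)$. So at the relevant endpoints, $\hat F(y)$ is Gaussian with mean within $2\zeta$ of $F(y)$. Its variance is $1/m(\mathbf 1_{B(y,\zeta)})=O(1/L)$, by~\eqref{eq:quad}. Hence $\PP'(|\hat H_z-H_z|>1/J)=O(e^{-cL})$, with $c>0$ depending on $K$ and $J$. Changing the measure back,
\[
\PP\big(\tau G(w_z)>T_{z,\tau}-b_0,\ |\hat H_z-H_z|>1/J\big)\le e^{-T_{z,\tau}+b_0+m(w_z^2)/2}\,O(e^{-cL}),
\]
which is negligible. Up to probability $o(1)$, failure therefore implies $\tau G(w_z)>T_{z,\tau}-\tau H_z-1/J$ for some $(z,\tau)$.

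Take $\vartheta<\min\{\vartheta_0,1/(2J)\}$. For $z$ in the $j$th cluster, the arc from $z$ to $z_j$ meets at most two windows. So $H_{z,i}=H_{z_j,i}$ for all but at most two values of $i$, and $|H_z-H_{z_j}|\le4b_0/J$. We may thus apply Lemma~\ref{lem:local} with
\[
b_j=\tau_jH_{z_j}+\frac{4b_0+1}J,\qquad b_*=5b_0+1.
\]

\paragraph{Summing over a block}
Fix a block and an index $i$. Each gap has length $1-1/J<1-\vartheta$, so it contains at most one centre. If $z_j$ lies in the gap after $I_{i,k}$, then by Lemma~\ref{lem:rigid}(ii) the entries $k$ and $k+1$ of $g_i$ are within $2J\vartheta<1$ of $-\tau_j$ and $\tau_j$. Round all such entries to the nearest sign, and call the result $\tilde g$. For these centres,
\[
e^{\tau_j\Theta_k(\tilde g)}=\frac{\psi(\tilde g^{k,\tau_j})}{\psi(\tilde g)}=\frac{\E\psi(\chi^k)}{\E\psi(\chi)},
\]
where $\chi$ has independent entries with means $\tilde g$, and $\chi_k\ne\chi_{k+1}$ surely. By Lemma~\ref{lem:eigen}, these ratios sum to at most $E_K$. If $\vartheta$ is small enough in terms of $K$ and $J$, the centres in the gaps therefore contribute at most $E_K+1$ to $\sum_je^{\tau_jH_{z_j,i}}$.

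Every other centre in the block contributes $1$. At most two lie before the first window or after the last. The rest lie in windows. The block has at most $2K$ centres, and each lies in a window for at most two values of $i$. By convexity of the exponential,
\[
\sum_{z_j\in\text{block}}e^{\tau_jH_{z_j}}\le\frac1J\sum_i\sum_{z_j\in\text{block}}e^{\tau_jH_{z_j,i}}\le E_K+3+\frac{4K}J.
\]
The leftover arc has at most $2K$ centres, so~\eqref{eq:blocks} yields
\[
\sum_je^{b_j}\bPhi(u_{z_j})\le e^{(4b_0+1)/J}\Big(E_K+3+\frac{4K}J\Big)\frac{2\lambda}K+o(1).
\]
Insert this in Lemma~\ref{lem:local}. Let $N\to\infty$, then $J\to\infty$, then $K\to\infty$. We obtain $\limsup_N\cR_N^*(\varepsilon_N)\le1-e^{-4\lambda/\pi}$, which completes the proof of Theorem~\ref{thm:manifold}. \qed

\subsection{Proofs of the Applications}

\begin{proof}[Proof of Corollary~\ref{cor:expansion}]
For fixed $y\in\R$, define $\varepsilon_N$ by $\bar N\varepsilon_N^{d+2}=u^2=A-\frac{3d+2}{d+2}\log A+y$. Then
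\[
\lambda_N(\varepsilon_N)=\frac{\vol X}{\omega_d}\Big(\frac{\bar N}{u^2}\Big)^{d/(d+2)}\bPhi(u)\to\frac{\vol X}{\sqrt{2\pi}\,\omega_d}\,e^{-y/2}.
\]
By Theorem~\ref{thm:manifold}, the limit of $\cR_N^*(\varepsilon_N)$ is strictly decreasing in $y$. It equals $\delta$ when $y$ is the constant term in the statement. Since $\cR_N^*$ is nonincreasing, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
Let $t\le1/4$, and suppose that exactly $j$ coordinates of $x$ lie in $[t,1-t]$. Then $\mu(B(x,r))\ge2^jr^d$ for $r\le t$, with equality if the other coordinates are zero. A $2t$-separated set contains $O(t^{-j})$ such points. Conversely, some $2t$-separated set contains at least $ct^{-j}$ points for which equality holds. By~\eqref{eq:v},
\[
Q_N(t)\asymp\sum_{j=0}^dt^{-j}\exp\Big(-\frac{2^jNt^{d+2}}{(d+1)(d+2)\sigma^2}\Big).
\]
For $t^{d+2}=b(d+1)\sigma^2\log N/N$, the $j$th term is $N^{(j-2^jb)/(d+2)+o(1)}$. So $Q_N(t)$ tends to zero if $b>\max_jj2^{-j}=1/2$, and to infinity if $b<1/2$. This determines $t_N$ to first order and gives $\Lambda_N\asymp\log N$. Apply Theorem~\ref{thm:doubling}.
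\end{proof}

\end{document}
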